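# On positive evidence and conditional risk in scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi bounded the risk of a scenario solution conditionally on its complexity by means of a prior on the distribution of the complexity. Their bound deteriorates as the conditioning event becomes rare. We prove that a large class of observations can be included in the conditioning with no penalty for their rarity. Consider $N$ independent, identically distributed scenarios and a program, possibly nonconvex and degenerate, that has a unique solution for every finite list of scenarios. Let $G$ be the event that some $r$ scenarios exhibit a given pattern and that the optimal cost reaches a given level, both fixed in advance. Conditionally on $G$, the probability that the complexity is at most $h$ while the risk is at least $\epsilon$ does not exceed the probability of at most $h$ successes in $N-r$ trials with success probability $\epsilon$. When $G$ concerns only the cost, we obtain a smaller bound that depends on the probability of $G$. For $1\le h<N-r$, both bounds are sharp, already for convex programs in $h+1$ variables. They yield an extension of the Garatti–Campi theorem in which the prior needs to describe only the data sets for which $G$ occurs.

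**Key words.** scenario approach, conditional risk, Bayesian statistics, correlation inequalities, generic linear forms

**MSC codes.** 90C15, 62C20, 13F55

## 1. Introduction

Let $\delta_1,\dots,\delta_N$, the *scenarios*, be independent draws from a probability space $(\Delta,\mathcal D,\mathbb P)$, and let each $\delta\in\Delta$ specify a constraint $x\in\mathcal X_\delta$. We study the program

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to}\quad x\in\bigcap_{i=1}^N\mathcal X_{\delta_i}. \tag{1.1}
$$

The cost and a fixed rule for breaking ties are encoded in a total preorder $\preceq$ on $\mathcal X$, with $x\prec x'$ whenever $c(x)<c(x')$. All the events and maps that we use are assumed measurable.

*Assumption 1.1 (unique solution).* For every finite list $S$ of elements of $\Delta$, the empty list included, the corresponding feasible set contains a point $x(S)$ such that $x(S)\prec x$ for every other feasible $x$. ⋆

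We write $x_N^*=x(\delta_1,\dots,\delta_N)$. The program is *convex in dimension $d$* if $\mathcal X$, the sets $\mathcal X_\delta$, and the lower sets $\{x\in\mathcal X:x\preceq x'\}$ are convex subsets of $\mathbb R^d$. This covers convex constraints with a convex cost and convex tie-break functions. Convexity is assumed only where we say so.

### 1.1. Review of earlier results

**Definition 1.2 (risk and complexity).** *The risk of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. The complexity of a list $S$ is the least length of a sublist $S'$ with $x(S')=x(S)$. The complexity of $(\delta_1,\dots,\delta_N)$ is denoted by $s_N^*$.* ⋆

This is the notion of complexity used in [5, 11]. Under the nondegeneracy assumption of [8, 10], it equals the number of support constraints. Put

$$
\Phi_{N,k}(\epsilon)=\sum_{j=0}^{k}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.
$$

For convex programs, Helly's theorem gives $s_N^*\le d$ [6], and the classical bound on $\mathbb P^N\{V(x_N^*)>\epsilon\}$ is $\Phi_{N,d-1}(\epsilon)$ [7]. Bounds that adapt to the observed complexity were developed in [8, 11]. Calafiore [5, Theorem 1] recently proved, without convexity or nondegeneracy, the sharp inequality

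$$
\mathbb P^N\{V(x_N^*)>\epsilon,\ s_N^*\le h\}\le\Phi_{N,h}(\epsilon). \tag{1.2}
$$

These statements are unconditional. Garatti and Campi [10] showed that no useful distribution-free bound exists conditionally on $s_N^*=h$, and they proposed the following remedy. Let the law of the scenarios be $\mathbb P_\vartheta$, where $\vartheta$ has a prior $\pi$. Write $\mathrm P$ for the joint law of $\vartheta$ and the sample, and $V_\vartheta$ for the risk under $\mathbb P_\vartheta$. For an event $O\subseteq\Delta^N$, put

$$
F_V(\epsilon\,|\,O)=\mathrm P\{V_\vartheta(x_N^*)\le\epsilon\mid O\}.
$$

With $p_j=\mathbb P^N_\vartheta\{s_N^*=j\}$, their main theorem [10, Theorem 2.1] reads

$$
F_V(\epsilon\,|\,s_N^*=h)\ \ge\ 1-\frac{\int\min\{p_h,b_h(\epsilon)\}\,\mathrm d\pi}{\int p_h\,\mathrm d\pi}, \tag{1.3}
$$

where $b_h(\epsilon)$ is any bound, uniform in $\vartheta$, on $\mathbb P^N_\vartheta\{V_\vartheta(x_N^*)>\epsilon,\ s_N^*=h\}$. Thus only the prior induced on $p_h$ is needed. Explicit values of $b_h(\epsilon)$ for nondegenerate convex programs are given in [10, Theorems 2.3 and 3.1], and (1.2) allows the choice $b_h(\epsilon)=\Phi_{N,h}(\epsilon)$.

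In a different direction, [4] expresses the conditional law of the risk, for nondegenerate schemes, through the distributions of the complexity at all larger sample sizes. Probabilistic bounds on the optimal cost itself are given in [17].

The argument behind (1.3) applies to any event $O\subseteq\{s_N^*\le h\}$, with $\mathbb P_\vartheta^N(O)$ in place of $p_h$ and (1.2) supplying the constant. It gives nothing when $\mathbb P_\vartheta^N(O)$ is below that constant. This matters because the complexity is seldom all that the user has seen.

*Example 1.3.* A plant operates with a design believed to be very reliable. An inspection of $N$ recorded scenarios reveals three on which this design fails. For that reason, a new design is computed from the same records by solving (1.1). An assessment of the new design should be conditional on the three failures. Since they were thought to be very unlikely, the above argument may return only the trivial bound. ⋆

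### 1.2. The contribution of this paper

The observation in Example 1.3 can be verified by displaying three scenarios. We prove that conditioning on an observation that can be verified by displaying $r$ scenarios costs at most $r$ data points, however rare the observation is. Conditioning on a lower bound for the optimal cost can be added at no further cost. Neither fact requires a prior, convexity, or nondegeneracy.

Section 2 states the resulting extension of (1.3). It contains the explicit forms of (1.3) just recalled, and it can sharpen them even when the complexity is the only observation. Section 3 proves the underlying distribution-free inequalities and their sharpness. Section 4 treats Dirichlet priors.

The proofs use dimension counting with generic subspaces, a method that we take from the work of Kalai [14] and Alon and Kalai [1] on intersection patterns of convex sets. The passage through finite populations is also used in [5]. We further rely on the link between Leray complexes and regularity [15], recently applied to fractional Helly problems in [16], and on generic restrictions in the manner of Green [12]. To our knowledge, the conditional inequalities obtained with these tools are new.

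## 2. Conditional distribution of the risk given positive evidence

**Definition 2.1 (positive evidence).** *Let $W\subseteq\Delta^r$, and let $\mathcal U\subseteq\mathcal X$ be an upper set, meaning that $x\in\mathcal U$ and $x\prec x'$ imply $x'\in\mathcal U$. The event*

$$
G=\{(\delta_{i_1},\dots,\delta_{i_r})\in W\text{ for some distinct }i_1,\dots,i_r\le N\}\cap\{x_N^*\in\mathcal U\}
$$

*is called positive evidence of order $r$. For $r=0$ the first condition is omitted.* ⋆

The sets $W$ and $\mathcal U$ are arbitrary, but they must not depend on the sample. The main upper sets are $\mathcal X$ and $\{x:c(x)\ge\gamma\}$. Example 1.3 has order 3. The presence of two scenarios farther apart than a given distance has order 2. The infeasibility of some other family of convex constraints in $\mathbb R^{d'}$, built from the same data, has order $d'+1$ by Helly's theorem.

Throughout, $0<\epsilon<1$, $h\ge0$ is an integer, and

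$$
k=\begin{cases}d-1&\text{if the program is convex in dimension }d\text{ and }h=d,\\ h&\text{otherwise.}\end{cases} \tag{2.1}
$$

We assume that $k+r<N$.

Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $[0,1]$. For $q\in[0,1]$, put $u=1-(1-q)^{1/N}$, so that $\min_i\zeta_i\le u$ has probability $q$. Define

$$
\Psi_{N,k}(q,\epsilon)=\Pr\big\{\min_i\zeta_i\le u,\ \#\{i:\zeta_i\le\epsilon\}\le k\big\}. \tag{2.2}
$$

Then $\Psi_{N,k}(1,\epsilon)=\Phi_{N,k}(\epsilon)$. For $q<1$, conditioning on $\min_i\zeta_i>u$ gives

$$
\Psi_{N,k}(q,\epsilon)=\Phi_{N,k}(\epsilon)-(1-q)\,\Phi_{N,k}\!\left(\frac{(\epsilon-u)_+}{1-u}\right)\ \le\ q\,\Phi_{N,k}(\epsilon). \tag{2.3}
$$

**Theorem 2.2.** *Let Assumption 1.1 hold, let $G$ be positive evidence of order $r$, and let $O\subseteq G\cap\{s_N^*\le h\}$ be an event with $\mathrm P(O)>0$. Put $p=\mathbb P^N_\vartheta(O)$ and $q=\mathbb P^N_\vartheta(G)$. Then*

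$$
F_V(\epsilon\,|\,O)\ \ge\ 1-\frac{\int\min\{p,b(q)\}\,\mathrm d\pi}{\int p\,\mathrm d\pi},
\qquad
b(q)=\begin{cases}q\,\Phi_{N-r,k}(\epsilon)&\text{if }r\ge1,\\ \Psi_{N,k}(q,\epsilon)&\text{if }r=0.\end{cases} \tag{2.4}
$$

*Proof.* For each $\vartheta$, the probability of $O\cap\{V_\vartheta(x_N^*)>\epsilon\}$ is at most $p$. By Theorem 3.1 below, it is also at most $b(q)$. As in [10], integrate the smaller of the two bounds and divide by $\mathrm P(O)$. ∎

The improvement lies in the factor $q$. Since $\Phi_{N,k}(\epsilon)\ge(1-\epsilon)^r\Phi_{N-r,k}(\epsilon)$, we have

$$
b(q)\le q\,(1-\epsilon)^{-r}\,\Phi_{N,k}(\epsilon).
$$

The unconditional results of section 1.1 provide only $\Phi_{N,k}(\epsilon)$. The ratio of the new bound to the old one therefore tends to zero with $q$.

*Remark 2.3 (recovering the bounds of [10]).* Take $G=\Delta^N$ and $O=\{s_N^*=h\}$. Then (2.4) is (1.3) with $b_h(\epsilon)=\Phi_{N,k}(\epsilon)$. This is at most the estimate $\binom Nh(1-\epsilon)^{N-h}$ of [10, Theorem 2.3], by the union bound. For $h=d$, it equals the estimate of [10, Theorem 3.1].

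For $h<d$, the latter estimate is a limit of values $\xi(1)$ of functions feasible for [10, (3.3)]. Such a function has nonnegative derivatives up to order $h+1$, and hence
$$\xi^{(h)}(t)/h!\ge\binom Nh\min\{t,1-\epsilon\}^{N-h}.$$
Integrating $h$ times gives $\xi(1)\ge\Phi_{N,h}(\epsilon)$. ⋆

### 2.1. When only the complexity is observed

The event $\{s_N^*=h\}$ itself contains positive evidence. Extracting it gives bounds that use only the prior on $(p_0,p_1,\dots)$ postulated in [10].

**Corollary 2.4.** *Let Assumption 1.1 hold, let $h\ge1$ and $k<N$, and suppose that $\mathrm P\{s_N^*=h\}>0$.*

(a) *Inequality (1.3) holds with $b_h(\epsilon)$ replaced by $\Psi_{N,k}(1-p_0,\epsilon)$.*

(b) *If $k+h<N$ and no list has smaller complexity than one of its sublists, then (1.3) also holds with $b_h(\epsilon)$ replaced by $\Phi_{N-h,k}(\epsilon)\sum_{j\ge h}p_j$.*

*Proof.* For (a), take $r=0$ and $\mathcal U=\{x:x\succ x(\emptyset)\}$, so that $G=\{s_N^*\ge1\}$.

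For (b), take $r=h$ and $\mathcal U=\mathcal X$, and let $W$ consist of the $h$-tuples of complexity $h$. If $s_N^*=h$, then a shortest sublist reproducing $x_N^*$ belongs to $W$. Hence $\{s_N^*=h\}\subseteq G$, while the hypothesis gives $G\subseteq\{s_N^*\ge h\}$. ∎

By (2.3), part (a) strictly improves on the choice $b_h(\epsilon)=\Phi_{N,k}(\epsilon)$ for every Dirichlet prior. In part (b), what matters is the hazard rate $p_h/\sum_{j\ge h}p_j$. If it is almost surely at least $\lambda>0$, then $F_V(\epsilon\,|\,s_N^*=h)\ge1-\Phi_{N-h,k}(\epsilon)/\lambda$, however small $p_h$ may be.

## 3. A tight evaluation of the risk under positive evidence

In this section $\mathbb P$ is fixed and arbitrary, and no prior is involved.

**Theorem 3.1.** *Let Assumption 1.1 hold, let $k$ be given by (2.1), and let $G$ be positive evidence of order $r<N-k$, with $q=\mathbb P^N(G)$. Then*

$$
\mathbb P^N\big(G\cap\{V(x_N^*)\ge\epsilon,\ s_N^*\le h\}\big)\le q\,\Phi_{N-r,k}(\epsilon). \tag{3.1}
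$$

*If $r=0$, then moreover*

$$
\mathbb P^N\big(G\cap\{V(x_N^*)\ge\epsilon,\ s_N^*\le h\}\big)\le\Psi_{N,k}(q,\epsilon). \tag{3.2}
$$

**Theorem 3.2 (sharpness).** *Let $d\ge2$, $1\le h\le d$, and $k=\min\{h,d-1\}$. Consider the programs that are convex in dimension $d$ and have a linear cost with a unique minimizer for every finite list.*

(a) *For $N>k$ and every $q\in[0,1]$, one of these programs gives equality in (3.2), with $G$ of the form $\{c(x_N^*)\ge\gamma\}$.*

(b) *For $1\le r<N-k$, the ratio of the two sides of (3.1) tends to 1 along a sequence of these programs for which $q\to0$.*

Some comments precede the proofs. For a convex program, the choice $h=d$ places no restriction on the complexity. Thus (3.1) gives a conditional form of the classical bound of [7]:

$$
\mathbb P^N\{V(x_N^*)\ge\epsilon\mid G\}\le\Phi_{N-r,d-1}(\epsilon)\qquad\text{whenever }q>0.
$$

Inequality (3.1) does not follow by setting aside the $r$ scenarios that exhibit the pattern. They are located by inspecting the sample, which biases the remaining scenarios. A union bound over their positions replaces $q$ by the expected number of occurrences of the pattern, which can be much larger. The inequality is closer in spirit to that of Harris [13]. However, the event $\{V(x_N^*)\ge\epsilon,\ s_N^*\le h\}$ need not be monotone under the addition of scenarios.

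With $q=1$ and a limit in $\epsilon$, Theorem 3.2(a) shows that (1.2) is sharp for convex programs in $d$ variables whenever $1\le h\le d-1$, if feasible sets with empty interior are admitted. The range $d/2-1<h\le d-2$ is left open in [5, section 3].

### 3.1. Reduction to a finite population

Extend the sample to an infinite independent sequence $\delta_1,\delta_2,\dots$ with law $\mathbb P$. Fix $\epsilon'\in(0,\epsilon)$ and, for large $n$, put $l=\lceil\epsilon'n\rceil<n$. Let $R=\mathbb R[z_1,\dots,z_n]$. A numerical subscript on a graded space selects its homogeneous part of that degree, and a product of subspaces denotes the span of the products.

For a monomial $m$, let $x(m)$ be the solution for the scenarios $\delta_i$ such that $z_i$ divides $m$. Let

$$
A(m)=\{a\le n:x(m)\notin\mathcal X_{\delta_a}\}.
$$

By Assumption 1.1, if $m$ divides $m'$, then

$$
x(m')\succ x(m)\ \text{ if } z_a\text{ divides }m'\text{ for some }a\in A(m),\qquad x(m')=x(m)\ \text{ otherwise.} \tag{3.3}
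$$

We use three monomial ideals:

- $I$ is the span of the monomials $m$ with $x(m)\in\mathcal U$.
- $K_m$ is the span of the monomials $m'$ with $x(m')\succ x(m)$.
- $J$ is generated by the products $z_{i_1}\cdots z_{i_r}$ with distinct indices and $(\delta_{i_1},\dots,\delta_{i_r})\in W$. If $r=0$, then $J=R$.

The first two are ideals by (3.3), and $K_m\subseteq I$ whenever $m\in I$.

Call a monomial $m$ of degree $N$ *critical* if $|A(m)|\ge l$ and $x(m)=x(m_0)$ for some divisor $m_0$ of $m$ of degree $h$. Let $D_n$ be the number of critical monomials in $I\cap J$, and put

$$
\rho_n=\frac{D_n}{\dim R_N},\qquad q_n=\frac{\dim(I\cap J)_N}{\dim R_N}.
$$

Squarefree monomials form a fraction $1-O(1/n)$ of the monomials of degree $N$. Such a monomial lies in $I\cap J$ exactly when the corresponding $N$ scenarios belong to $G$. The strong law for U-statistics therefore gives $q_n\to q$ almost surely.

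On the event in (3.1), the ordinary strong law shows that $z_1\cdots z_N$ is almost surely critical for all large $n$. By exchangeability and two applications of Fatou's lemma,

$$
\mathbb P^N\big(G\cap\{V(x_N^*)\ge\epsilon,\ s_N^*\le h\}\big)\le\liminf_n\mathbb E\rho_n\le\mathbb E\limsup_n\rho_n. \tag{3.4}
$$

The bounds in Theorem 3.1 are continuous in $\epsilon$. It thus suffices to prove that, along every realization with $q_n\to q$, the quantity $\limsup\rho_n$ obeys these bounds with $\epsilon'$ in place of $\epsilon$. The rest of the proof is deterministic.

### 3.2. A generic space of linear forms

The next lemma is needed only when $k=d-1$ and $h=d$. We write $\operatorname{reg}$ for Castelnuovo–Mumford regularity and use three standard facts.

- (R1) For the Stanley–Reisner ideal $K$ of a simplicial complex, $\operatorname{reg}(R/K)$ is the largest $j+1$ such that some induced subcomplex has nonzero reduced real homology in degree $j$. This follows from Hochster's formula [3, Theorem 5.5.1]; see [15].
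- (R2) If a linear form $\ell$ has a kernel of finite length on a finitely generated graded module $M$, then $\operatorname{reg}(M/\ell M)\le\operatorname{reg}M$ [9, Proposition 20.20]. The hypothesis holds for all $\ell$ outside finitely many proper subspaces of $R_1$, namely the linear parts of the nonmaximal associated primes of $M$.
- (R3) A nonzero homogeneous element of $M$ annihilated by $R_1$ has degree at most $\operatorname{reg}M$. Indeed, the elements of degree $j$ annihilated by $R_1$ form $\operatorname{Tor}_n^R(M,\mathbb R)_{n+j}$.

**Lemma 3.3.** *If the program is convex in dimension $d$ and $m$ is critical, then $\operatorname{reg}(R/K_m)\le d-1$.*

*Proof.* Identify sets of indices with lists of scenarios. Then $K_m$ is the Stanley–Reisner ideal of
$$\Sigma=\{S\subseteq\{1,\dots,n\}:x(S)\preceq x(m)\}.$$
Define the polytopes

$$
C=\operatorname{conv}\{x(S):S\in\Sigma\},\qquad C_i=\operatorname{conv}\{x(S):i\in S\in\Sigma\}\subseteq C\cap\mathcal X_{\delta_i}.
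$$

Every point of $C$ is $\preceq x(m)$. The point $\bar x=x(z_1\cdots z_n)$ satisfies all $n$ constraints, and $\bar x\succ x(m)$ because $A(m)\ne\emptyset$. Hence $\bar x\notin C$. Choose a hyperplane strictly separating $\bar x$ from $C$, and let $C_i'$ be the central projection of $C_i$ from $\bar x$ onto it. Each $C_i'$ is a polytope, possibly empty.

If $\emptyset\ne S\in\Sigma$, the projection of $x(S)$ lies in every $C_i'$ with $i\in S$. Conversely, suppose that these sets have a common point. Then a ray from $\bar x$ contains a point $x_i\in C_i$ for each $i\in S$. The one nearest to $\bar x$ belongs to $C$. It also belongs to each $\mathcal X_{\delta_i}$, $i\in S$, since it lies on the segment from $\bar x$ to $x_i$. Hence $S\in\Sigma$.

Thus $\Sigma$ is the nerve of a family of polytopes in $\mathbb R^{d-1}$. By the nerve theorem [2], its induced subcomplexes are homotopy equivalent to finite unions of such polytopes. They therefore have no reduced homology in degrees $j\ge d-1$, and (R1) applies. ∎

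Give $R_N$ the inner product $\langle f,g\rangle=f(\partial)g$, and give $R_1$ the inner product for which the $z_i$ are orthonormal. Distinct monomials are orthogonal, and this remains true after any orthogonal change of variables. Let $\Pi$ be the orthogonal projection of $R_N$ onto $(I\cap J)_N$; it deletes the monomials outside $I\cap J$. For an $l$-dimensional subspace $E\subseteq R_1$, put

$$
Z(E)=J_r\,E^{k+1}R_{N-r-k-1}.
$$

We choose a subspace $L\subseteq R_1$ of dimension $n-l$ with the following properties.

- (L1) $L+\operatorname{span}\{z_a:a\in A\}=R_1$ whenever $|A|\ge l$.
- (L2) $E=L^\perp$ maximizes $\dim\Pi Z(E)$.
- (L3) $L$ maximizes the dimension of the image of $I_h$ in $R/(L)$, among subspaces of dimension $n-l$.
- (L4) If $k=h-1$, then $\operatorname{reg}\big(R/(K_m+(L))\big)\le d-1$ for every critical $m$.

Each of (L1)–(L3) asks that finitely many matrices, polynomial in a basis of $L$ or of $L^\perp$, have their largest possible rank. These properties therefore hold on a dense open subset of the Grassmannian. In particular, they hold for all bases of $L$ in some product of open balls of $R_1$. Choosing the basis one form at a time in these balls, we obtain (L4) from Lemma 3.3 and (R2).

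Let $y_1,\dots,y_l$ and $w_1,\dots,w_{n-l}$ be orthonormal bases of $L^\perp$ and $L$. Then

$$
Y:=R_kL^{N-k}
$$

consists of the elements of $R_N$ that have degree at most $k$ in $y$.

**Lemma 3.4.** *For every critical monomial $m\in I$, there is $g_m\in Y\cap I_hL^{N-h}$ with $g_m-m\in K_m$.*

*Proof.* Write $m=m_0z_{i_1}\cdots z_{i_{N-h}}$ with $x(m_0)=x(m)$, so that $m_0\in I_h$. By (3.3), $m_0z_a\in K_m$ for every $a\in A(m)$. By (L1), each $z_i$ differs from some $\lambda_i\in L$ by a linear combination of these $z_a$. Therefore

$$
m_0z_i\equiv m_0\lambda_i\pmod{K_m}\qquad\text{for every }i. \tag{3.5}
$$

Repeated use of (3.5) gives $m\equiv m_0\lambda$ modulo $K_m$, where $\lambda=\lambda_{i_1}\cdots\lambda_{i_{N-h}}\in L^{N-h}$. If $k=h$, take $g_m=m_0\lambda$.

If $k=h-1$, then (3.5) shows that $R_1$ annihilates the class of $m_0$ in $R/(K_m+(L))$. This class has degree $d$, so it vanishes by (L4) and (R3). Hence $m_0\equiv f$ modulo $K_m$ for some $f\in R_{d-1}L$. Since $K_m\subseteq I$, we also have $f\in I_h$. Take $g_m=f\lambda$. ∎

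List the critical monomials $m\in I\cap J$ in nondecreasing order of $x(m)$. By Lemma 3.4, the matrix of their coefficients in the corresponding polynomials $g_m$ is triangular with unit diagonal. Consequently,

$$
\text{the }D_n\text{ polynomials }\Pi g_m\text{ are linearly independent.} \tag{3.6}
$$

### 3.3. Proof of (3.1)

Let $f\in Z(L^\perp)$. In the variables $(y,w)$, every monomial of $f$ has degree greater than $k$ in $y$. Hence $f$ is orthogonal to $Y$, and so to every $g_m$.

Return to the variables $z$. Since $f\in J$ and $g_m\in I$, only monomials of $I\cap J$ contribute to $\langle f,g_m\rangle$. Thus $\langle\Pi f,\Pi g_m\rangle=0$, and (3.6) gives

$$
D_n+\dim\Pi Z(L^\perp)\le\dim(I\cap J)_N. \tag{3.7}
$$

We bound the second term from below by comparing $L^\perp$ with a random coordinate subspace. Let $T$ be a uniformly distributed $l$-element subset of $\{1,\dots,n\}$, and put $E_T=\operatorname{span}\{z_i:i\in T\}$.

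For each squarefree monomial $m\in(I\cap J)_N$, fix a generator $m_1\in J_r$ dividing it. If more than $k$ of the $N-r$ variables of $m/m_1$ have their index in $T$, then $m\in\Pi Z(E_T)$. This happens with a hypergeometric probability $1-\phi_n$ that does not depend on $m$, and $\phi_n\to\Phi_{N-r,k}(\epsilon')$.

By (L2), $\dim\Pi Z(L^\perp)\ge\dim\Pi Z(E_T)$ for every $T$. Averaging over $T$ shows that $\dim\Pi Z(L^\perp)$ is at least $1-\phi_n$ times the number of squarefree monomials in $(I\cap J)_N$. Substitution in (3.7) yields

$$
\rho_n\le\phi_nq_n+O(1/n).
$$

Together with (3.4), this proves (3.1). ∎

### 3.4. Proof of (3.2)

Here $J=R$. Put $M=Y\cap I_hL^{N-h}\subseteq I_N$. By Lemma 3.4 and (3.6), $D_n\le\dim M$. We derive two bounds on $\dim M$ and show that one of them always suffices.

Let $\bar R=\mathbb R[y]$ and $\bar I=\{f(y,0):f\in I_h\}$. Define a homogeneous ideal $Q\subseteq\bar R$ by

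$$
Q_j=\{f\in\bar R_j:f\bar R_{h-j}\subseteq\bar I\}\quad(j\le h),\qquad Q_j=\bar I\,\bar R_{j-h}\quad(j\ge h).
$$

For a subspace $M'\subseteq R_N$, let $M'^{[j]}$ be the space of the components of $y$-degree $j$ of those elements of $M'$ whose $y$-degree is at most $j$. Then $\dim M'=\sum_j\dim M'^{[j]}$.

*First bound.* We claim that

$$
M^{[j]}\subseteq Q_j\otimes\mathbb R[w]_{N-j}\qquad(j\le k). \tag{3.8}
$$

Let $g\in M$ have $y$-degree at most $j$, and write $g=g_0+\dots+g_j$, with $g_i$ homogeneous of degree $i$ in $y$. We can also write $g=\sum_\alpha a_\alpha(w)f_\alpha$, with $f_\alpha\in I_h$ and $a_\alpha\in\mathbb R[w]_{N-h}$.

Fix $\omega\in\mathbb R^{n-l}$ and put $f=\sum_\alpha a_\alpha(\omega)f_\alpha\in I_h$. Substituting $w=\tau\omega$ in the two expressions for $g$ and cancelling $\tau^{N-h}$ gives the polynomial identity

$$
f(y,\tau\omega)=\sum_{i\le j}\tau^{h-i}g_i(y,\omega).
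$$

Fix also $\xi\in\bar R_1$. For real $t$, let $\sigma_t:R_h\to\bar R_h$ be the substitution $w=t\,\xi(y)\,\omega$. Then

$$
\lim_{t\to0}t^{\,j-h}\sigma_tf=\xi^{h-j}g_j(y,\omega). \tag{3.9}
$$

The map $\sigma_t$ is reduction modulo the $n-l$ independent linear forms $w_i-t\omega_i\xi$. By (L3), $\dim\sigma_t(I_h)\le\dim\sigma_0(I_h)=\dim\bar I$.

Choose $f^1,\dots,f^\nu\in I_h$ whose images under $\sigma_0$ form a basis of $\bar I$. For every $t\neq0$, the $\nu+1$ vectors
$$t^{\,j-h}\sigma_tf,\quad\sigma_tf^1,\ \dots,\ \sigma_tf^\nu$$
lie in $\sigma_t(I_h)$ and are therefore linearly dependent. Linear dependence is preserved in the limit, so (3.9) gives $\xi^{h-j}g_j(y,\omega)\in\bar I$. The powers $\xi^{h-j}$ span $\bar R_{h-j}$. Hence $g_j(\cdot,\omega)\in Q_j$ for every $\omega$, which proves (3.8).

*Second bound.* For $j\le k$, we have $I_N^{[j]}\supseteq M^{[j]}$. For $j>k$, we have $j\ge h$. Multiplying $I_h$ by the monomials of degree $j-h$ in $y$ and degree $N-j$ in $w$ shows that $I_N^{[j]}\supseteq Q_j\otimes\mathbb R[w]_{N-j}$. Therefore

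$$
\dim I_N\ge\dim M+\sum_{j=k+1}^N\dim Q_j\,\dim\mathbb R[w]_{N-j}. \tag{3.10}
$$

*Comparison.* Pass to a subsequence along which $\rho_n$ tends to $\rho:=\limsup\rho_n$ and $\dim(\bar R/Q)_j/\dim\bar R_j$ tends to a limit $\eta_j$, for $j=0,\dots,N$. Observe that

$$
\frac{\dim\bar R_j\,\dim\mathbb R[w]_{N-j}}{\dim R_N}\longrightarrow\beta_j:=\binom Nj(\epsilon')^j(1-\epsilon')^{N-j}.
$$

Thus (3.8) and (3.10) give

$$
\rho\le\sum_{j=0}^k\beta_j(1-\eta_j),\qquad\qquad\rho\le q-\sum_{j=k+1}^N\beta_j(1-\eta_j). \tag{3.11}
$$

Macaulay's theorem [3, Theorem 4.2.10] implies that, for integers $a,j\ge1$,

$$
\dim(\bar R/Q)_j\le\binom{a+j-1}{j}\quad\Longrightarrow\quad\dim(\bar R/Q)_{j+1}\le\binom{a+j}{j+1}.
$$

Let $\kappa\ge0$. Taking $a=\lceil\kappa'l\rceil$ with $\kappa'>\kappa$, and then letting $\kappa'\downarrow\kappa$, we obtain

$$
\eta_j\le\kappa^j\quad\Longrightarrow\quad\eta_{j+1}\le\kappa^{j+1}\qquad(1\le j<N). \tag{3.12}
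$$

Moreover, $\eta_0\in\{0,1\}$, and $\eta_0=0$ forces all the $\eta_j$ to vanish.

Now take $\kappa=(1-u/\epsilon')_+$, with $u$ as in (2.2). For $j\ge1$,

$$
\beta_j(1-\kappa^j)=\Pr\big\{\min_i\zeta_i\le u,\ \#\{i:\zeta_i\le\epsilon'\}=j\big\}. \tag{3.13}
$$

If $\eta_{k+1}\le\kappa^{k+1}$, then (3.12) gives $\eta_j\le\kappa^j$ for all $j>k$. The second inequality in (3.11), together with (3.13) and $q=\Pr\{\min_i\zeta_i\le u\}$, gives $\rho\le\Psi_{N,k}(q,\epsilon')$.

If instead $\eta_{k+1}>\kappa^{k+1}$, then $\eta_0=1$ and, by (3.12), $\eta_j>\kappa^j$ for $1\le j\le k$. The first inequality in (3.11) and (3.13) give the same conclusion. Together with (3.4), this proves (3.2). ∎

### 3.5. Proof of Theorem 3.2

It suffices to work in $\mathbb R^{k+1}$, since any further coordinates can be fixed at zero. Take a unit vector $e$, and set

$$
\mathcal X=\{x:\|x-e\|\le1\},\qquad c(x)=-e^Tx.
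$$

If $H$ is a linear subspace and $v$ is the orthogonal projection of $e$ onto $H$, then $\mathcal X\cap H$ is the ball of $H$ with center $v$ and radius $\|v\|$. The unique minimizer of $c$ is therefore $2v$ on $\mathcal X\cap H$, and $v$ on $\frac12\mathcal X\cap H$.

Each scenario carries a uniform variable $\zeta\in[0,1]$, which determines the type of its constraint, and an independent direction $a$ when one is needed.

| Type | Range of $\zeta$ | Constraint set |
|---|---|---|
| 1 | $\zeta\le\min\{u,\epsilon\}$ | $\frac12\mathcal X\cap a^\perp$, with $a$ uniform on the unit sphere of $\mathbb R^{k+1}$ |
| 2 | $u<\zeta\le\epsilon$ | $a^\perp$, with $a$ uniform on the unit sphere of $e^\perp$ |
| 3 | $\epsilon<\zeta\le u$ | $\frac12\mathcal X$ |
| 4 | $\zeta>\max\{u,\epsilon\}$ | $\mathcal X$ |

Let $H$ be the intersection of the sampled hyperplanes. If type 1 or type 3 occurs, the solution is $v$ and its cost is at least $-1$. Otherwise the solution is $2e$, with cost $-2$. Hence $G=\{c(x_N^*)\ge-1\}=\{\min_i\zeta_i\le u\}$ has probability $q$.

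(a) Suppose that $G$ occurs and that at most $k$ of the $\zeta_i$ are at most $\epsilon$.

If type 1 occurs, the scenarios of types 1 and 2 reproduce the solution, so $s_N^*\le k$. The normals of type 2 span a subspace that does not contain $e$. Add the normals of type 1 one at a time. Before each addition, the current span together with $e$ has dimension at most $k$. Almost surely the new normal lies outside this space, so $e$ remains outside the span of the normals. Thus $v\ne0$. Also $v\ne e$ almost surely, and hence $v$ is not a multiple of $e$. A fresh constraint of type 1 or 2 is then violated almost surely, so $V(x_N^*)\ge\epsilon$.

If type 1 does not occur, then type 3 does, and $u>\epsilon$. The solution is $e$, its complexity is 1, and its risk is $\epsilon$.

The left-hand side of (3.2) is therefore at least $\Psi_{N,k}(q,\epsilon)$, and equality holds.

(b) Use the same program with $u=\epsilon$. For $0<\alpha<1-\epsilon$, let $G$ now be the event that at least $r$ scenarios have $\zeta_i>1-\alpha$. As $\alpha\to0$, we have $q\to0$, and conditionally on $G$ there are exactly $r$ such scenarios with probability tending to 1.

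When there are exactly $r$, the number of scenarios of type 1 is binomial with parameters $N-r$ and $\epsilon/(1-\alpha)$. If this number is at most $k$, then $s_N^*\le k$ and $V(x_N^*)\ge\epsilon$ almost surely. This was shown above when the number is positive. When it is zero, the solution is $2e$, which violates every constraint of type 1. Together with (3.1), this shows that the conditional probability tends to $\Phi_{N-r,k}(\epsilon)$. ∎

## 4. Dirichlet priors given the evidence

Consider a convex program in dimension $d$, and take $O=G\cap\{s_N^*=h\}$. Put $\tilde p_j=\mathbb P^N_\vartheta\{s_N^*=j\mid G\}$, so that $p=q\,\tilde p_h$. Use $b(q)\le q\,\Phi_{N-r,k}(\epsilon)$ in (2.4), and divide the numerator and denominator by $\int q\,\mathrm d\pi$. This gives

$$
F_V(\epsilon\,|\,G,\ s_N^*=h)\ \ge\ 1-\frac{\mathrm E\big[\min\{\tilde p_h,\Phi_{N-r,k}(\epsilon)\}\mid G\big]}{\mathrm E[\tilde p_h\mid G]}. \tag{4.1}
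$$

The probability of $G$ has disappeared. The user needs only a belief about the complexity on data sets that contain the evidence.

Since (4.1) has the form of (1.3), the closed formula of [10, Theorem 4.1] applies, with $\Phi_{N-r,k}(\epsilon)$ in place of $b_h(\epsilon)$, whenever $(\tilde p_0,\dots,\tilde p_d)$ has a Dirichlet law given $G$. For the uniform law on the simplex, $\mathrm P\{\tilde p_h>t\mid G\}=(1-t)^d$, and (4.1) becomes

$$
F_V(\epsilon\,|\,G,\ s_N^*=h)\ \ge\ \big(1-\Phi_{N-r,k}(\epsilon)\big)^{d+1}. \tag{4.2}
$$

*Example 4.1.* Return to Example 1.3, with $N=200$, $d=10$, $r=3$, $h=2$, and $\epsilon=0.06$. Suppose that the old design fails with probability at most $5\cdot10^{-4}$ under every $\mathbb P_\vartheta$. Then

$$
q\le\binom{200}{3}(5\cdot10^{-4})^3<1.7\cdot10^{-4}.
$$

This is below $\Phi_{200,2}(0.06)\approx4.0\cdot10^{-4}$. The argument of [10], even with the sharp constant (1.2), gives only $F_V\ge0$. In contrast, $\Phi_{197,2}(0.06)\approx4.7\cdot10^{-4}$, so with a uniform belief given $G$, formula (4.2) gives $F_V\ge0.994$.

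For evidence of order zero, suppose that the cost is at or above a level that it reaches with probability $1/2$. With the same $N$, $h$, and $\epsilon$, the constant $4.0\cdot10^{-4}$ is replaced by $\Psi_{200,2}(1/2,0.06)\approx4.1\cdot10^{-5}$. ⋆

## 5. Conclusions

The rarity of an observation is not in itself an obstacle to conditional risk assessment. Evidence that can be verified on $r$ scenarios costs at most $r$ data points, and a lower bound on the optimal cost is free. In Theorem 2.2, the prior has to account only for what is observed beyond this evidence.

Two limitations remain. First, observations that assert an absence, such as a low cost or a low complexity, cannot in general be treated in this way. In the program of section 3.5 with $u=\epsilon$, the lowest possible cost implies complexity 0 and risk $\epsilon$, for any chosen $\epsilon<1$. Second, Theorem 3.2 concerns the function $b$ in (2.4): it is the exact worst case for $r=0$, and its constant is optimal for $r\ge1$. We do not claim that (2.4) is attained for every prior.
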